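\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sig}{\mathbb{S}}
\newcommand{\GL}{\mathrm{GL}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spn}{span}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Tracking Automata with the Exponentially Weighted Signature\\ and with Linear CDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which regular languages one exponentially weighted signature (EWS) layer with fading memory recognises at every length. Arithmetic is exact, and the readout is any semialgebraic map, such as a ReLU network. For each clock that advances on every token, a language is recognised if and only if each strongly connected component of its reverse automaton embeds in a triangular recurrence with ordered decay rates. This is decidable for the time clock, and also when the clocks may be chosen freely. We then treat all linear controlled differential equations (CDEs). If a linear CDE of any size recognises a regular language, then each regular product of idempotents in its syntactic monoid satisfies $x^3=x$. Recognition with a margin is equivalent to $x^2=x$. Thus no linear CDE decides whether a word contains $aa$, and a linear CDE can count occurrences of $ab$ modulo two but modulo no larger integer. Finally, no fixed truncation depth reaches all the languages of the EWS, whatever its width, generator, clocks and readout.
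\end{abstract}

\section{Introduction}

Many parallel-in-time sequence layers are linear controlled differential equations (CDEs). Examples are the recurrences of selective state-space models (SSMs) \citep{gu}, structured linear CDEs \citep{walker}, and the exponentially weighted signature (EWS) of \citet{bloch}, which adds a truncation depth, a general generator and a general clock to an SSM. The last two families are universal on compact sets of paths. For words, this is a statement about bounded lengths. State tracking asks for more: one set of weights must follow a finite automaton at every length.

\citet{bloch} list the automata that one layer can represent among the limitations of the EWS, and observe that its Lie algebra is solvable. Their ablations on regular languages show that both the clock and the spectrum matter. Three questions remain. Which automata does one layer track? Does truncation depth add anything once a non-linear readout is allowed? Would a dense linear CDE, which need not be solvable, track them all? Counting states does not answer these questions, because in exact arithmetic one decaying channel already stores the whole word. What matters is how much a readout of finite size can extract.

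We answer the first question for layers with fading memory, and the other two without that assumption. Solvability turns out to be far from the dividing line. There is a star-free language that no linear CDE recognises, and another that a fading EWS with the time clock recognises only with a spectrum that is neither real nor imaginary.

\paragraph{Contributions}
\begin{enumerate}[leftmargin=1.5em]\setlength\itemsep{0pt}
\item The regular languages of a fading EWS layer are characterised for every clock that advances on each token (Theorem~\ref{thm:ews}). It is decidable whether the time clock suffices, and whether any choice of clocks does.
\item An obstruction is proved for all linear CDEs (Theorem~\ref{thm:cde}). Their regular languages are characterised when the syntactic monoid has no subgroup of even order, and in all cases when a margin is required.
\item For every $N$, some regular language is recognised by an EWS layer but by none of depth at most $N$ (Corollary~\ref{cor:depth}). The four regular tasks used by \citet{bloch} are each settled for a single layer (Table~\ref{tab:tasks}).
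\end{enumerate}

\paragraph{Related work} Most limits on state tracking assume finite precision \citep{sarrof,grazzi,shakerinava,nowak} or a complexity conjecture \citep{merrill}, and exact arithmetic can change the answer \citep{petty}. \citet{heo} study smooth simulation by stacked layers. The closest results concern groups. \citet{jia} characterises the finite groups tracked by contracted $\mathrm{SO}(3)$ and $\mathrm{SU}(2)$ heads with o-minimal readouts, and \citet{shikder} the groups tracked by channels with compact state sets. We treat arbitrary regular languages and unbounded states, and our obstructions already appear for monoids with no non-trivial subgroup. \citet{amsv} classify the finite monoids that have faithful triangular representations, whereas the monoids generated by our layers are infinite. Definition~\ref{def:real} is a linear analogue of the extension problem for inverse automata \citep{msw}. Our lower bound for linear CDEs borrows limits of least rank from \citet{gm}, and the role of the compact centraliser and its sign group from \citet{gr}; see also \citet{bq}.

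\paragraph{Background} Let $\Sigma$ be a finite alphabet. A \emph{representation} is a monoid morphism $\rho\colon\Sigma^*\to\GL_K(\C)$, acting on row vectors, and a \emph{coefficient} of $\rho$ is a linear combination of its entries. When each token is a fixed path segment, the flow of a linear CDE is a representation. Conversely, each $\rho(a)$ has a complex logarithm, so every representation is the flow of a real linear CDE on $\R^{2K}$ driven by one-hot increments. A set is \emph{semialgebraic} if it is a Boolean combination of polynomial inequalities in real coordinates. This covers the decision regions of decision trees, and of networks built from ReLUs, products, RMS or layer normalisation and an argmax.

\begin{definition}[Recognition]\label{def:rec}
A representation $\rho$ with initial state $x_0$ \emph{recognises} $L\subseteq\Sigma^*$ if $L=\{w:x_0\rho(w)\in Y\}$ for some semialgebraic $Y$. It does so \emph{with a margin} if, in addition, $\rho(\Sigma^*)$ is bounded and the states of $L$ lie at positive distance from the states of its complement.
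\end{definition}

Tracking an automaton means recognising the language of each of its states. We write $\eta\colon\Sigma^*\to M_L$ for the syntactic morphism of $L$, which identifies words that are interchangeable in every context. An element $x\in M_L$ is \emph{regular} if $xyx=x$ for some $y$.

\section{The EWS on words}

\begin{definition}[Clock]
A \emph{clock} is a map $\tau\colon\Sigma\to[0,\infty)^k$, extended additively to words. It is \emph{running} if $\tau(a)\neq0$ for every $a\in\Sigma$.
\end{definition}

The \emph{time clock} has $k=1$ and $\tau(a)=1$. The \emph{letter clock} has one coordinate for each letter, which counts that letter. The case $k=1$ is that of \citet{bloch}, and $k>1$ includes several heads with separate clocks.

\begin{definition}[Layer]
An \emph{EWS layer} with clock $\tau$, width $m$ and depth $N$ has commuting generators $A_1,\dots,A_k\in\R^{m\times m}$. Each token $a$ is a fixed path of bounded variation in $\R^m$, along which the clock advances by $\tau(a)$. The state is the truncated EWS $\Sig(w)\in T^N(\R^m)=\bigoplus_{n\le N}(\R^m)^{\otimes n}$ of the concatenated path. The layer is \emph{fading} if every eigenvalue of every $A_l$ has non-negative real part.
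\end{definition}

Fading layers may decay, rotate or count, and they may have Jordan blocks. Only exponential growth is excluded. Recall that the EWS of a path $X$ with clock $\theta$ on $[0,t]$ is the signature of the path with increments $e^{-(\theta_t-\theta_u)\cdot A}dX_u$. We use two consequences \citep[Theorem~1]{bloch}, which hold for any $k$ because the generators commute. The first is the Chen identity
\begin{equation}\label{eq:chen}
\Sig(wa)=D_a\big(\Sig(w)\big)\otimes\Sig(a),
\end{equation}
where $D_a$ applies $e^{-\tau(a)\cdot A}$ to each tensor factor. The second is the shuffle identity: each polynomial in the state is a linear function of the state of the same layer at a greater depth.

\begin{definition}[Fading representation]
Given \emph{rates} $\lambda_1,\dots,\lambda_K\in\C^k$, write $i\prec j$ if $i<j$ and $\re\lambda_i\le\re\lambda_j$ in every coordinate. A representation is \emph{fading} for $\tau$ if, for some rates, $\rho_{ii}(a)=e^{-\lambda_i\cdot\tau(a)}$ and the off-diagonal entries $\rho_{ij}(a)$ vanish unless $i\prec j$.
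\end{definition}

Thus a coordinate is driven only by coordinates that decay no faster than it does. The rates themselves may have either sign.

\begin{proposition}[Layers and representations -- Appendix~\ref{app:layers}]\label{prop:layers}
Fix a clock.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2em]
\item In a suitable complex basis, the transitions of a fading layer form a fading representation.
\item If $\rho$ is fading and $\re\lambda_i\ge0$ for all $i$, then all entries of $\rho(w)$ are linear readouts of one fading layer.
\end{enumerate}
\end{proposition}

\section{The languages of a fading layer}

The \emph{reverse graph} of a regular language $L$ has as its states the sets $Lv^{-1}=\{u:uv\in L\}$. Words act on the left by $w\cdot Lv^{-1}=L(wv)^{-1}$, and there is an edge $a\cdot q\xrightarrow{a}q$ for each state $q$ and letter $a$. This is the minimal automaton that reads words from right to left, drawn with its arrows pointing forwards in time. A \emph{component} is a strongly connected component of this graph.

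\begin{definition}[Realisable component]\label{def:real}
A \emph{solution} on a component $C$ is a fading representation $\rho$ together with row vectors $(x_q)_{q\in C}$ such that
\begin{equation}\label{eq:solution}
x_p\,\rho(a)=x_q\qquad\text{for every edge }p\xrightarrow{a}q\text{ inside }C.
\end{equation}
The component is \emph{realisable} for $\tau$ if some solution has pairwise distinct $x_q$.
\end{definition}

Nothing is required of the edges that enter or leave $C$.

\begin{theorem}[Fading layers -- Appendix~\ref{app:ews}]\label{thm:ews}
For a regular language $L$ and a running clock $\tau$, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em]
\item Some fading EWS layer with clock $\tau$ recognises $L$.
\item Some fading EWS layer with clock $\tau$, followed by a ReLU network, has positive output exactly on $L$.
\item Every component of the reverse graph of $L$ is realisable for $\tau$.
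\end{enumerate}
The implication from \textup{(a)} to \textup{(c)} holds for every clock. Condition \textup{(c)} is decidable for the time clock and for the letter clock.
\end{theorem}

A representation that is fading for some clock is fading for the letter clock, with rates $(\lambda_i\cdot\tau(a))_{a\in\Sigma}$. Hence the letter clock recognises every regular language that any clock does, including gated clocks that stop. It is therefore decidable whether any fading layer recognises $L$.

For necessity, we translate the decision boundary of the readout by longer and longer loops of a component. In the limit it depends only on the phases of the diagonal entries, and it cannot separate states that no solution separates. For sufficiency, the difficulty is that a layer cannot restart when the automaton changes component. The readout instead guesses one real vector for each restart, and the deeper levels of the EWS check the guesses. Quantifier elimination then removes them.

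\subsection{The test for the time clock}\label{sec:test}

For the time clock, one coordinate of (\ref{eq:solution}) reads
\begin{equation}\label{eq:scalar}
\varphi(q)=z\,\varphi(p)+\psi_a(p)\qquad\text{for every edge }p\xrightarrow{a}q\text{ inside }C,
\end{equation}
where $z=e^{-\lambda}$ and each $\psi_a$ is a combination of earlier coordinates. The test keeps a space $P$ of functions on $C$ and a radius $r$, starting from the constants and $r=1$. It looks for $z$ with $0<|z|\le r$ such that (\ref{eq:scalar}) holds for some $\varphi\notin P$ and $\psi_a\in P$. It takes such a $z$ of largest modulus, adds $\varphi$ to $P$, sets $r=|z|$ and repeats. After fewer than $|C|$ additions no such $z$ remains, and $C$ is realisable if and only if $P$ then separates its states.

\begin{example}\label{ex:cubic}
For $L=(ab+baa)^*$, the only component with several states consists of the cycles $0\xrightarrow{a}1\xrightarrow{b}0$ and $0\xrightarrow{b}2\xrightarrow{a}3\xrightarrow{a}0$. In the first round $\psi_a$ and $\psi_b$ are constants, and we may take $\varphi(0)=0$. The short cycle gives $\psi_b=-z\psi_a$, and the long cycle then gives $(z^3-z-1)\psi_a=0$. The roots in the unit disc are $z\approx-0.662\pm0.562i$, and there $\varphi$ takes the four distinct values $0,1,-z,1-z^2$. So a fading layer with the time clock recognises $L$. By Remark~\ref{rem:spectrum}, no such layer does so with a real spectrum or with a purely imaginary one, at any width or depth. In particular, the classical signature does not.
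\end{example}

\section{An obstruction for every linear CDE}

A linear recurrence with singular transitions simulates any automaton in one layer. Flows are invertible, and the next theorem shows what this costs. It applies to dense linear CDEs, to the EWS with any generator, and to discrete recurrences with invertible transitions.

\begin{theorem}[Linear CDEs -- Appendix~\ref{app:cde}]\label{thm:cde}
Let $L$ be regular, and let $\mathcal E$ be the set of regular elements of $M_L$ that are products of idempotents.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2em]
\item If a linear CDE recognises $L$, then $x^3=x$ for all $x\in\mathcal E$.
\item A linear CDE recognises $L$ with a margin if and only if $x^2=x$ for all $x\in\mathcal E$. A linear readout then suffices.
\item If $M_L$ has no subgroup of even order, for instance if $L$ is star-free, then a linear CDE recognises $L$ if and only if $x^2=x$ for all $x\in\mathcal E$.
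\end{enumerate}
\end{theorem}

Part (i) comes from a statement about matrices alone.

\begin{proposition}[Two insertions -- Appendix~\ref{app:two}]\label{prop:two}
Let $S\subseteq\GL_K(\R)$ be a non-empty semigroup, and let $g\in\GL_K(\R)$ lie in its Zariski closure, as every element of the group generated by $S$ does. Then no semialgebraic set contains $S$ and is disjoint from $SgSgS$.
\end{proposition}

For example, the words of $\{b,ab\}^+$ contain no $aa$, and the group that they generate contains $aab$. Hence no linear CDE separates the words with no occurrence of $aa$ from those with exactly two. Next, let $L$ consist of the words in which the number of factors $ab$ is divisible by $n\ge2$. Both letters are idempotent in $M_L$, and $x=\eta(ab)$ generates a cyclic group of order $n$. So no linear CDE recognises $L$ when $n\ge3$. The case $n=2$ shows that the exponent in (i) cannot be lowered.

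\begin{example}\label{ex:sign}
Start from $(x,y)=(0,1)$. Let $a$ act by $(x,y)\mapsto(x+y,\,y/4)$ and $b$ by $(x,y)\mapsto(x/4,\,y-x)$. By induction, $|x|\ge2|y|$ after an $a$, and $|y|\ge2|x|$ otherwise. The sign of the dominant coordinate changes exactly when $b$ follows $a$. Hence $x+y>0$ if and only if the number of factors $ab$ is even.
\end{example}

\section{Depth and benchmark tasks}

\begin{corollary}[Depth -- Appendix~\ref{app:tasks}]\label{cor:depth}
For every $N$ there is a regular language on four letters that a fading layer with the time clock recognises, but that no EWS layer of depth at most $N$ recognises, whatever its width, clock and generators.
\end{corollary}

With $N=1$, the EWS recognises regular languages that no single diagonal selective SSM with non-zero gates does, whatever semialgebraic readout follows it.

Table~\ref{tab:tasks} applies both theorems to some standard languages. It includes the four regular tasks of \citet{deletang} on which \citet{bloch} evaluate two stacked blocks. For one fading layer, parity and cycle navigation require a token-dependent clock, in line with their ablation, and even pairs is impossible. Modular arithmetic is impossible for every single linear CDE.

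\begin{table}[th]
\centering\small
\caption{\small Recognition at every length by a single layer. The entries are verified in Appendix~\ref{app:tasks}.}
\label{tab:tasks}
\begin{tabular}{@{}lcccc@{}}
\toprule
& \multicolumn{2}{c}{Fading EWS} & \multicolumn{2}{c}{Linear CDE}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-5}
Language & Time clock & Some clock & With a margin & Unrestricted\\
\midrule
Flip-flop, bounded Dyck, $(ab+baa)^*$ & yes & yes & yes & yes\\
Parity, cycle navigation & no & yes & yes & yes\\
Even pairs & no & no & yes & yes\\
Word problem of a non-abelian finite group & no & no & yes & yes\\
Number of $ab$ modulo $2$ & no & no & no & yes\\
Number of $ab$ modulo $n\ge3$ & no & no & no & no\\
Contains $aa$, modular arithmetic & no & no & no & no\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}

Whether a fading EWS layer tracks an automaton is decided one component at a time, by finite linear equations. The clock and the spectrum determine which components can be realised, and truncation depth cannot be replaced by a stronger readout. Dropping solvability adds the non-abelian groups and more, but invertibility still rules out a pattern of two letters. Such patterns need singular transitions, preprocessing of several tokens at once, or a second layer. Appendix~\ref{app:limits} lists the cases that remain open.

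\appendix
\bigskip
\noindent Appendix~\ref{app:limits} states the scope of the results, and Appendix~\ref{app:tools} gathers the tools shared by the proofs. Appendices~\ref{app:ews} and~\ref{app:cde} prove the two theorems and can be read independently. Appendix~\ref{app:tasks} proves Corollary~\ref{cor:depth} and checks Table~\ref{tab:tasks}.

\section{Limitations}\label{app:limits}

The results concern one layer in which each token is a fixed path segment. Reading tokens as values of the path, or applying a short convolution first, lets a transition depend on several tokens and is not covered. Readouts such as GELU networks are not semialgebraic, and are covered only under the margin assumption. The layers built for Theorem~\ref{thm:ews} are large, and their precision requirement can grow with the length of the word. We make no claim about training.

Three cases are not fully classified. For a fixed clock that stops on some token, including the zero clock of the classical signature, we prove only that (c) is necessary. For generators with exponential growth, Theorem~\ref{thm:cde}(i) applies but Theorem~\ref{thm:ews} does not. For linear CDEs without a margin, we do not know which languages satisfying $x^3=x$ but not $x^2=x$ are recognised.

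\section{Tools}\label{app:tools}

Polynomials are taken in the real and imaginary parts of the entries of a matrix, and Zariski closures are taken inside $\GL_K$. We use the following standard facts \citep{bcr,bq}.
\begin{enumerate}[leftmargin=2.6em]\setlength\itemsep{0pt}
\item[(F1)] Projections of semialgebraic sets are semialgebraic, and the first-order theory of $\R$ is decidable. A semialgebraic set has the same dimension as its Zariski closure. If $Y\subseteq G$ are semialgebraic, the boundary of $Y$ in $G$ has dimension less than $\dim G$. An open semialgebraic subset of $\R^n$ is a finite union of finite intersections of sets $\{f>0\}$ with $f$ a polynomial.
\item[(F2)] The Zariski closure of a non-empty subsemigroup of $\GL_K$ is a group. A non-empty compact subsemigroup of $\GL_K$ is a group. A compact matrix group is a real algebraic set and acts completely reducibly. Every non-empty compact matrix semigroup $\mathcal K$ has an idempotent $\pi$ for which $\pi\mathcal K\pi$ is a group.
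\end{enumerate}

\subsection{Barriers}

Let $G$ be a real algebraic matrix group and let $X,Y\subseteq G$. A \emph{barrier} between $X$ and $Y$ is a polynomial function $Q\not\equiv0$ on $G$ that has a zero on every continuous path in $G$ from $X$ to $Y$, endpoints included.

\begin{lemma}\label{lem:barrier}
If a semialgebraic set contains $X$ and misses $Y$, then there is a real barrier. Non-zero multiples of barriers are barriers, and so are non-zero limits of barriers within a finite-dimensional space. If $Q$ is a barrier and $s,s'\in G$ satisfy $sXs'\subseteq X$ and $sYs'\subseteq Y$, then $x\mapsto Q(sxs')$ is a barrier.
\end{lemma}

\begin{proof}
Every path from $X$ to $Y$ meets the boundary in $G$ of the separating set. By (F1), some polynomial vanishes on this boundary but not on all of $G$. If $Q_n\to Q$ and $Q$ has no zero on a given path, then by compactness neither does $Q_n$ for large $n$. Finally, $x\mapsto sxs'$ maps paths from $X$ to $Y$ to paths from $X$ to $Y$.
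\end{proof}

\subsection{Layers and fading representations}\label{app:layers}

\begin{lemma}\label{lem:closure}
The fading representations for a given clock include every character $e^{-\lambda\cdot\tau}$ with $\lambda\in\C^k$. They are closed under direct sums, complex conjugation, inverse transposes, tensor products and exterior powers.
\end{lemma}

\begin{proof}
Characters, direct sums and conjugates are immediate. Since $\prec$ is transitive, the matrices with off-diagonal support in $\prec$ form an algebra, which contains the inverses of its invertible elements. For the inverse transpose, reverse the basis and negate the rates. For tensor products and exterior powers, order the basis lexicographically and add the rates. A non-zero entry then matches each row index $i$ with a column index $j$ such that $i=j$ or $i\prec j$, which gives the required pattern.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:layers}]
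(i) Split $\C^m$ into joint generalised eigenspaces of the generators, and triangularise the generators on each. Give a basis tensor the sum of the joint eigenvalues of its factors as its rate, and order the basis tensors by length and then lexicographically. The map $D_a$ sends a basis tensor of rate $\lambda$ to $e^{-\lambda\cdot\tau(a)}$ times itself, plus later tensors of the same rate. Multiplication by $\Sig(a)-1$ appends factors, which cannot lower the real part of the rate.

(ii) Let $\Delta(w)$ be the diagonal part of $\rho(w)$. Let $\mathcal N$ be the complex span of the matrix units $E_{ij}$ with $i\prec j$. This is a nilpotent algebra, so $\rho(a)=\Delta(a)\exp(n_a)$ for some $n_a\in\mathcal N$. Regard $\mathcal N$ as a real vector space, and let $A_l$ multiply $E_{ij}$ by the $l$-th coordinate of $\lambda_j-\lambda_i$. These generators commute, their eigenvalues have non-negative real part, and $e^{-\tau(a)\cdot A}n=\Delta(a)^{-1}n\Delta(a)$. Let the token $a$ first advance the clock, and then move by $n_a$ in a straight line, so that $\Sig(a)$ is the tensor exponential of $n_a$.

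For $N\ge K-1$, the map $\Phi(n_1\otimes\dots\otimes n_j)=n_1\cdots n_j$ is an algebra morphism on $T^N(\mathcal N)$. By (\ref{eq:chen}),
\[
\Phi(\Sig(wa))=\Delta(a)^{-1}\,\Phi(\Sig(w))\,\rho(a),\qquad\text{and so}\qquad\Phi(\Sig(w))=\Delta(w)^{-1}\rho(w).
\]
For each $i$, add a complex channel with rate $\lambda_i$ on which $a$ moves by $\rho_{ii}(a)-1$. Its value at depth one is $\rho_{ii}(w)-1$. The entries of $\rho(w)=\Delta(w)\Phi(\Sig(w))$ are now quadratic in the state, and the shuffle identity makes them linear.
\end{proof}

\begin{remark}
For the time clock and the letter clock, each token may instead be one straight segment along which the clock advances uniformly. Here the coordinates of the rates matter only modulo $2\pi i$. After adjusting them, a fixed branch of the logarithm gives $\log\rho(a)=-\Lambda_a+n_a'$, with $\Lambda_a=\mathrm{diag}(\lambda_i\cdot\tau(a))$ and $n_a'\in\mathcal N$. Along the segment with increment $n_a'$, the matrix $\Psi=\Phi(\Sig)$ solves $\dot\Psi=\Lambda_a\Psi-\Psi\Lambda_a+\Psi n_a'$, so again $\Phi(\Sig(a))=\Delta(a)^{-1}\rho(a)$. The extra channels take the increments $-\lambda_i\cdot\tau(a)$.
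\end{remark}

\section{Fading layers}\label{app:ews}

Clearly (b) implies (a). We prove that (a) implies (c), that (c) implies (b), and that (c) is decidable.

\subsection{Necessity}

Let $\tau$ be any clock, and let $C$ be a component that is not realisable. Direct sums of solutions are solutions, so there are states $p\neq p'$ in $C$ with $x_p=x_{p'}$ in every solution. Let $S=\{w:w\cdot p=p\}$, and choose a word $g$ with $g\cdot p=p'$. The next lemma uses Chevalley's device of replacing a subspace by its top exterior power.

\begin{lemma}\label{lem:span}
A coefficient of a fading representation that vanishes on $S$ also vanishes at $g$.
\end{lemma}

\begin{proof}
Let $\sigma$ be fading. For $q\in C$, let $\mathcal A_q$ be the span of the matrices $\sigma(w)$, where $w$ labels a path from $p$ to $q$. Each edge $q\xrightarrow{a}q'$ of $C$ gives $\mathcal A_q\sigma(a)\subseteq\mathcal A_{q'}$. Since $C$ is strongly connected and $\sigma(a)$ is invertible, these spaces have a common dimension $d$ and the inclusions are equalities.

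Right multiplication on matrices is a direct sum of copies of $\sigma$. Its $d$-th exterior power $\sigma'$ is fading, and it carries the lines $\bigwedge^d\mathcal A_q$ to one another along edges. As $\sigma'$ is upper triangular, the index $i$ of the first non-zero coordinate is the same for all these lines. Let $x_q$ span $\bigwedge^d\mathcal A_q$ and have $i$-th coordinate one. These vectors form a solution for the fading representation $\sigma'/\sigma'_{ii}$. Hence $x_p=x_{p'}$, and so $\mathcal A_{p'}=\mathcal A_p$, which contains the identity. Since $g$ labels a path from $p'$ to $p$, we get $\sigma(g)\in\mathcal A_{p'}\sigma(g)=\mathcal A_p=\spn\sigma(S)$.
\end{proof}

\begin{lemma}\label{lem:fading}
If $\rho$ is fading, no semialgebraic set contains $\rho(S)$ and misses $\rho(gS)$.
\end{lemma}

\begin{proof}
Let $G$ be the Zariski closure of $\rho(S)$. For $x\in G$, let $\kappa(x)=(x_{ii}/|x_{ii}|)_i$ be its vector of phases. The closure $\mathbb T$ of $\kappa(\rho(S))$ is a compact group. By Lemma~\ref{lem:closure}, every polynomial in $\rho$ is a coefficient of a fading representation, so Lemma~\ref{lem:span} gives $\rho(g)\in G$. The same holds for $\chi\circ\kappa\circ\rho-1$, where $\chi$ is any character of the torus. So every character that is trivial on $\mathbb T$ is trivial at $\kappa(\rho(g))$, and therefore $\kappa(\rho(g))\in\mathbb T$.

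Suppose that a separating set exists. For $w\in S$, let $\pi(w)$ be right translation by $\rho(w)$ on complex polynomial functions on $G$. By Lemma~\ref{lem:barrier}, barriers between $\rho(S)$ and $\rho(gS)$ exist and are preserved by $\pi(S)$. Choose a barrier $Q$ for which $V=\spn\pi(S)Q$ has least dimension. Then no proper invariant subspace of $V$ contains a barrier.

\emph{Step 1: the structure of $V$.} The space $V$ is a subquotient of a sum of tensor products of $\rho$ and $\bar\rho$, acting on column vectors. Hence $\pi$ is triangularisable on $V$, and its diagonal characters are monomials in the $\rho_{ii}$ and their conjugates. For $u\in S$ and $r>0$, let $V_r(u)$ be the sum of the generalised eigenspaces of $\pi(u)$ with eigenvalues of modulus at least $r$. This subspace is invariant under all of $\pi(S)$. Indeed, in a fading representation $\sigma$, the corresponding subspace is spanned by the columns $e_j$ with $|\sigma_{jj}(u)|\ge r$. That span is invariant because $i\prec j$ implies $|\sigma_{ii}(u)|\ge|\sigma_{jj}(u)|$, and the property passes to subquotients.

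\emph{Step 2: up to a positive factor, $Q$ depends only on phases.} Choose a functional $\ell\neq0$ on $V$ and a character $\mu$ with $\ell\circ\pi(w)=\mu(w)\ell$. The closure of $\{\pi(w)Q/\|\pi(w)Q\|:w\in S\}$ is compact and consists of barriers, so it misses the invariant hyperplane $\ker\ell$. Hence $\|\pi(w)Q\|=O(|\mu(w)|)$. Since finitely many vectors $\pi(s)Q$ span $V$, the operators $\tilde\pi(w)=\pi(w)/|\mu(w)|$ are uniformly bounded.

Fix $u\in S$. A limit point of $\tilde\pi(u^n)Q$ is non-zero, because $|\ell|$ is constant and non-zero along this sequence. It is therefore a barrier, and it lies in $V_{|\mu(u)|}(u)$. By Step 1 and minimality, that subspace is all of $V$. Together with boundedness, this shows that every eigenvalue of $\tilde\pi(u)$ has modulus one. The closure of $\tilde\pi(S)$ is thus a compact group. It is triangularisable and completely reducible, and hence diagonalisable.

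Expanding $Q$ in eigenfunctions and evaluating at the identity gives $Q=\sum_jc_j\mu_j$ on $\rho(S)$. Here the $\mu_j$ are monomials in the diagonal entries and their conjugates, and $|\mu_j|^2=|\mu|^2$. Both identities are polynomial, so they hold on $G$. Thus $Q(x)=|\mu(x)|R(\kappa(x))$ on $G$, for a trigonometric polynomial $R$. As $Q\not\equiv0$ on $\rho(S)$, there is $t_0\in\mathbb T$ with $R(t_0)\ne0$.

\emph{Step 3: a path that avoids the zeros.} The phases of $\rho(S)$ and of $\rho(gS)$ are both dense in $\mathbb T$. Choose $x\in\rho(S)$ and $y\in\rho(gS)$ whose phases are within angle $\delta$ of $t_0$, and put $h=x^{-1}y\in G$. Define $h^t$ by the principal logarithm. Let $G$ be defined by polynomials of degree at most $D$, and let $f$ be one of them. Then $f(h^t)=\sum_\nu p_\nu(t)e^{\nu t}$, with polynomials $p_\nu$ and $|\operatorname{Im}\nu|\le2D\delta$. If $2D\delta<\pi$, the numbers $e^\nu$ are distinct. Since $f(h^n)=0$ for all $n\in\mathbb N$, every $p_\nu$ vanishes. So $t\mapsto xh^t$, for $0\le t\le1$, is a path in $G$ from $x$ to $y$. Its phases stay within angle $3\delta$ of $t_0$. For small $\delta$ it contains no zero of $Q$, a contradiction.
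\end{proof}

\begin{proof}[Proof that \textup{(a)} implies \textup{(c)}]
Suppose that a fading layer recognises $L$ and that $C,p,p',S,g$ are as above. Let $\rho$ be the fading representation of the layer. Write $p=Lv^{-1}$, and choose a word $u$ that lies in exactly one of the sets $p$ and $p'$. We have $uwv\in L$ if and only if $u\in w\cdot p$. So the semialgebraic set $\{x:x_0\rho(u)x\rho(v)\in Y\}$, or its complement, contains $\rho(S)$ and misses $\rho(gS)$. This contradicts Lemma~\ref{lem:fading}.
\end{proof}

\begin{remark}\label{rem:spectrum}
If the eigenvalues of the generators are all real, then so are the rates of every representation used in this proof. Each component must then be realisable with real rates. The same holds for purely imaginary eigenvalues. In Example~\ref{ex:cubic}, the first non-constant coordinate of any solution has $z^3=z+1$, and it has $|z|\le1$ by Appendix~\ref{app:decide}. So $z$ is neither positive nor of modulus one, and both kinds of spectrum fail.
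\end{remark}

\subsection{Sufficiency}

Assume (c), with $\tau$ running. Taking a direct sum gives one fading representation $\sigma$ and vectors $x_q$ for all states, which satisfy (\ref{eq:solution}) and are distinct within each component. Let $R\ge1$ bound the operator norms of the $\sigma(a)^{-1}$. Fix $\gamma\in(0,1)$ such that distinct vectors of one component are more than $2R\gamma$ apart. For a large $\Lambda$, put $\delta(w)=e^{-\Lambda\|\tau(w)\|_1}$ and $\epsilon=\max_{a\in\Sigma}\delta(a)$. Since $\tau$ is running, $\epsilon\to0$ as $\Lambda\to\infty$. Below, $B$ denotes constants that depend neither on $\Lambda$ nor on the word or the guesses.

\paragraph{Itineraries.} Number the letters of a word from the right, as $w=a_n\cdots a_1$. Put $w_t=a_t\cdots a_1$ and $q_t=w_t\cdot q_0$, where $q_0=L$. Then $q_n$ determines whether $w\in L$. Add an end marker $a_{n+1}=\#$. Call a pair $(q,a)$ \emph{internal} if $a\neq\#$ and $a\cdot q$ lies in the component of $q$. For such a pair, $x_{a\cdot q}=x_q\sigma(a)^{-1}$.

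Let $t_1<\dots<t_r=n+1$ be the times $t$ at which $(q_{t-1},a_t)$ is not internal, and put $t_0=0$. The list $(p_1,b_1),\dots,(p_r,b_r)$ of these pairs is the \emph{itinerary} of $w$. No component is entered twice, so there are finitely many itineraries, and each determines $q_n=p_r$. It therefore suffices to test for one fixed itinerary. Put $o_1=q_0$ and $o_{j+1}=b_j\cdot p_j$ for $j<r$, and let $C_j$ be the component containing $o_j$ and $p_j$.

\paragraph{The test.} Let $w$ now be any word. Put $\xi_1=x_{q_0}$, let $\xi_2,\dots,\xi_r$ be arbitrary row vectors, and set $y_j(t)=\xi_j\sigma(w_t)^{-1}$. Thus $y_j(t)=y_j(t-1)\sigma(a_t)^{-1}$. Define
\[
d_j(y,a)=\prod_{q\in C_j:\ (q,a)\text{ internal}}\|y-x_q\|^2,
\]
where an empty product is one. For each tuple $s$ with $0=s_0<s_1<\dots<s_r\le n+1$, define a weight and an error,
\begin{align*}
W(s)&=\prod_{j\le r}\delta(w_{s_j-1})\,d_j\big(y_j(s_j-1),a_{s_j}\big),\\
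E(s)&=\sum_{j\le r}\Big(\|y_j(s_j-1)-x_{p_j}\|^2+\mathbf 1[a_{s_j}\neq b_j]\Big)+\sum_{j<r}\|y_{j+1}(s_j)-x_{o_{j+1}}\|^2.
\end{align*}
The word \emph{passes} if there are $\xi_2,\dots,\xi_r$ such that
\begin{equation}\label{eq:test}
\sum_sW(s)\big(\gamma^2-2E(s)\big)>0.
\end{equation}

\begin{lemma}\label{lem:test}
For large $\Lambda$, a word passes if and only if it has the given itinerary.
\end{lemma}

\begin{proof}
Suppose that $w$ has the itinerary, with times $\mathbf t=(t_1,\dots,t_r)$. Choose $\xi_j$ such that $y_j(t_{j-1})=x_{o_j}$. Then $y_j(t)=x_{q_t}$ for $t_{j-1}\le t<t_j$, so $d_j(y_j(t-1),a_t)=0$ for $t_{j-1}<t<t_j$. By induction on $j$, a tuple of positive weight has $s_j\ge t_j$ for all $j$. Write it as $s=\mathbf t+\mathbf k$ with $\mathbf k\ge0$.

We have $E(\mathbf t)=0$, and each $d_j(x_{p_j},b_j)$ is a positive constant. The vectors $y_j(s_j-1)$ and $y_{j+1}(s_j)$ have norm at most $BR^{k_j}$, while $\delta(w_{s_j-1})\le\epsilon^{k_j}\delta(w_{t_j-1})$. Hence
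\[
W(s)E(s)\le B\,(B\epsilon)^{k_1+\dots+k_r}\,W(\mathbf t).
\]
Summing over $\mathbf k\neq0$ gives $\sum_sW(s)E(s)=O(\epsilon)W(\mathbf t)$, so (\ref{eq:test}) holds for small $\epsilon$.

Conversely, suppose that (\ref{eq:test}) holds, and put $Z=\sum_sW(s)>0$. Call $s$ \emph{good} if $E(s)<\gamma^2$. By Markov's inequality, the good tuples have total weight greater than $Z/2$. A \emph{fault} of $s$ is a pair $(j,t)$ with $s_{j-1}<t<s_j$ such that $\|y_j(t-1)-x_q\|\ge\gamma$ for every $q\in C_j$ with $(q,a_t)$ internal.

Let $s$ be good with a fault $(j,t)$, and let $s'$ be obtained by replacing $s_j$ with $t$. The factor $d_j$ is at most $B$ in $W(s)$ and at least $\gamma^{2|C_j|}$ in $W(s')$. So $W(s)\le B\epsilon^{s_j-t}W(s')$. For fixed $j$ and $s_j-t$, the map $s\mapsto s'$ is injective. The good tuples with a fault therefore weigh at most $Br\epsilon Z/(1-\epsilon)$, which is less than $Z/2$ for small $\epsilon$. Hence some good tuple $s$ has no fault.

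We follow the word along this tuple, by induction on $j$ and $t$. At $t=s_{j-1}$ we have $q_t=o_j$ and $\|y_j(t)-x_{q_t}\|<\gamma$. Now let $s_{j-1}<t\le s_j$, and assume that $q_{t-1}\in C_j$ and $\|y_j(t-1)-x_{q_{t-1}}\|\le R\gamma$. By the choice of $\gamma$, the only $q\in C_j$ for which $\|y_j(t-1)-x_q\|<\gamma$ can hold is $q_{t-1}$. If $t<s_j$, there is no fault, so this inequality does hold and $(q_{t-1},a_t)$ is internal. Then $q_t\in C_j$ and $\|y_j(t)-x_{q_t}\|\le R\gamma$. If $t=s_j$, goodness gives $(q_{t-1},a_t)=(p_j,b_j)$. Thus $w$ has the given itinerary.
\end{proof}

\begin{proof}[Proof that \textup{(c)} implies \textup{(b)}]
Let $\mathcal D$ be the set of coefficients of fading representations whose rates all have non-negative real part. It is an algebra, by direct sums and tensor products. It is also closed under
\[
I_bF(w)=\sum_{w=ubv}F(v),\qquad b\in\Sigma.
\]
Indeed, if $F(v)=\alpha\rho(v)\beta$ for a row $\alpha$ and a column $\beta$, then $I_bF$ is a coefficient of
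\[
a\mapsto\begin{pmatrix}1&\mathbf 1[a=b]\,\alpha\\0&\rho(a)\end{pmatrix},
\]
which is fading because the new rate is zero.

The left side of (\ref{eq:test}) is a polynomial in the guesses. Its coefficients are linear combinations of sums
\[
\sum_s\prod_{j\le r}(\delta f_j)(w_{s_j-1})\,\mathbf 1[a_{s_j}=c_j],\qquad c_j\in\Sigma\cup\{\#\},
\]
where the $f_j$ are monomials in the entries of $\sigma^{-1}$ and their conjugates. They come from a finite list that does not depend on $\Lambda$. Multiplication by $\delta$ adds $\Lambda$ to each coordinate of each rate, so $\delta f_j\in\mathcal D$ for large $\Lambda$, by Lemma~\ref{lem:closure}. Put $F_0=1$ and $F_j=I_{c_j}(\delta f_jF_{j-1})$. The displayed sum is $F_r$ if no $c_j$ is $\#$, it is $\delta f_rF_{r-1}$ if only $c_r$ is $\#$, and it is zero otherwise. In each case it lies in $\mathcal D$.

By Proposition~\ref{prop:layers}(ii), one fading layer has all these sums, for all itineraries, as linear readouts. For each itinerary, (\ref{eq:test}) is then a strict polynomial inequality in the state and the guesses. Project out the guesses and take the union over the accepting itineraries. By Lemma~\ref{lem:test} and (F1), this gives an open semialgebraic set of states that recognises $L$. By (F1) again, it has the form $\{\max_i\min_jf_{ij}>0\}$ for polynomials $f_{ij}$. At a greater depth these polynomials are linear, and a ReLU network computes their minima and maximum.
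\end{proof}

\subsection{Decidability}\label{app:decide}

A component with one state is realisable, so let $n=|C|\ge2$. A solution is a list of functions $\varphi_i(q)=(x_q)_i$ on $C$ such that, on every edge $p\xrightarrow{a}q$ of $C$,
\begin{equation}\label{eq:coords}
\varphi_i(q)=\rho_{ii}(a)\varphi_i(p)+\psi_{i,a}(p),\qquad\psi_{i,a}\in\spn\{\varphi_j:j\prec i\}.
\end{equation}

\paragraph{The letter clock.} Take a solution that separates the states. Delete, one at a time, any $\varphi_i$ that lies in the span of its predecessors under $\prec$. By transitivity, the remaining functions still satisfy (\ref{eq:coords}), and they still separate the states. The functions along any chain are now linearly independent, so chains have at most $n$ elements. Keep at most $n$ functions that span all the others. Recursively, for each function kept, keep at most $n$ predecessors that span all its predecessors. This leaves a separating solution of dimension at most $n^{n+1}$.

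For the letter clock, the $\rho_{ii}(a)$ are arbitrary non-zero complex numbers, and $j\prec i$ means that $j<i$ and $|\rho_{jj}(a)|\ge|\rho_{ii}(a)|$ for all $a$. Realisability in bounded dimension is thus a first-order sentence over $\R$, and is decidable.

\paragraph{The time clock.} We verify the test of Section~\ref{sec:test}. At each round, every $\varphi\in P$ satisfies (\ref{eq:scalar}) for every $z$, with suitable $\psi_a\in P$. Hence (\ref{eq:scalar}) defines a linear pencil $B_0-zB_1$ on $\C^C/P$, and the test asks where this pencil has a kernel. That set is either all of $\C$, in which case we take $z=r$, or a finite set of algebraic numbers. So each round is effective. The moduli chosen do not increase, and so the constant function and the functions found form a solution.

Conversely, take any solution, and write $z_i=\rho_{ii}(a)$. If $|z_i|>1$, then $\varphi_i=0$. Indeed, its predecessors vanish by induction, and following a cycle of length $l$ through a state $q$ gives $\varphi_i(q)=z_i^l\varphi_i(q)$. For $s\le1$, let $P_s$ be spanned by the constants and the functions that the test finds with $|z|\ge s$. We claim that $\varphi_i\in P_{|z_i|}$ whenever $|z_i|\le1$. By induction, each $\psi_{i,a}$ lies in $P_{|z_i|}$. When the test held this space, it had $r\ge|z_i|$ and found no admissible $z$ of modulus at least $|z_i|$. This proves the claim. Thus the final $P$ separates the states whenever some solution does. \qed

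\section{Linear CDEs}\label{app:cde}

\subsection{Two insertions}\label{app:two}

We use the following structure theory. Let $G$ be the real points of a Zariski connected reductive group, and let $S\subseteq G$ be a Zariski dense semigroup.
\begin{enumerate}[leftmargin=2.6em]\setlength\itemsep{0pt}
\item[(F3)] Let $T$ be the identity component of a maximal split torus. Its centraliser is $Z=M\times T$, with $M$ compact. If $U^\pm$ are the unipotent radicals of opposite minimal parabolic subgroups containing $Z$, then they are connected, and multiplication is an isomorphism from $U^-\times Z\times U^+$ onto a Zariski open set $\mathcal O\subseteq G$. The square of every element of $M$ lies in the identity component $M^0$ \citep[the last statement is Matsumoto's theorem, \S14]{bt}.
\item[(F4)] These data can be chosen so that $S$ contains an element $u\in Z$ with $u^nv^-u^{-n}\to1$ and $u^{-n}v^+u^n\to1$ for all $v^\pm\in U^\pm$ (\citealp{prasad}; \citealp[Chapter~6]{bq}).
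\end{enumerate}
For $x\in\mathcal O$, we write $z(x)=m(x)t(x)$ for its component in $Z=M\times T$.

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Let $G$ be the Zariski closure of $S$. Replacing $g$ by $gs$ with $s\in S$, or $S$ by a subsemigroup, only shrinks the two sets. Since $S$ is dense in each Zariski component of $G$, we may therefore assume that $G$ is Zariski connected.

Suppose that a separating set exists. Choose a real barrier $Q$ between $S$ and $SgSgS$ whose two-sided translates span a space $V$ of least dimension. By density, translates by $S$ and by $G$ span the same space. Let $\sigma$ be right translation on $V$, and let $\mathcal A=\spn\sigma(G)=\spn\sigma(S)$. The map $\ell\mapsto\ell\circ\sigma$ identifies $\mathcal A^*$ with $V$. Write $Q=\ell\circ\sigma$. Let $\mathcal C\subseteq\mathcal A$ be the closure of $\{c\,\sigma(s):c>0,\ s\in S\cup\{1\}\}$, which is a semigroup.

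Let $\pi,\pi'\in\mathcal C$ satisfy $\pi\mathcal A\pi'\neq0$. The translates of $\ell$ span $\mathcal A^*$, so for some $s,s'\in S$ the function
\begin{equation}\label{eq:limit}
x\mapsto\ell\big(\sigma(s)\,\pi\,\sigma(x)\,\pi'\sigma(s')\big)
\end{equation}
is non-zero. By Lemma~\ref{lem:barrier} it is a barrier. If its functional vanished on a non-zero two-sided ideal of $\mathcal A$, so would all its translates, contrary to minimality. Therefore
\begin{equation}\label{eq:ideal}
\pi,\pi'\in\mathcal C\text{ and }\pi\mathcal A\pi'\ne0\quad\Longrightarrow\quad\pi I\pi'\neq0\text{ for every non-zero ideal }I.
\end{equation}

\emph{Step 1: $\mathcal A$ is semisimple.} Suppose that its radical $J$ is non-zero, and let $I$ be the last non-zero power of $J$. For non-zero $\pi\in\mathcal C$, taking $\pi'=1$ in (\ref{eq:ideal}) gives $\pi I\neq0$. Hence $\pi\notin J$, and so $\pi\mathcal A\pi\neq0$. Choose $\pi\in\mathcal C$ of least positive rank. After replacing it with some $\pi\sigma(s)$, we have $\pi^2\neq0$. Then $\pi^2$ has the same rank as $\pi$, and $V=\im\pi\oplus\ker\pi$.

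By minimality of the rank, every non-zero element of the closure of $\pi\mathcal C\pi$ is invertible on $\im\pi$, and it is zero on $\ker\pi$. Those of norm one form a compact set. Rescaled to have determinant $\pm1$ on $\im\pi$, they form a compact semigroup, and hence a compact group. Its span $\pi\mathcal A\pi$ is thus a semisimple algebra. The nilpotent ideal $\pi I\pi$ of this algebra must vanish, which contradicts (\ref{eq:ideal}).

It follows that the unipotent radical of $G$ acts trivially on $V$. This radical is connected, and $G$ is its semidirect product with a reductive group. So the preimage in $G$ of a path-connected subset of the reductive quotient is path-connected, and barriers in $V$ descend to barriers on the quotient. We pass to this quotient and use (F3) and (F4).

\emph{Step 2: a barrier whose zeros in $\mathcal O$ depend only on $m(x)$.} Choose $n_k\to\infty$ with $m(u)^{n_k}\to1$. The group $T$ acts diagonalisably on $V$, by positive characters called weights. After normalisation, $\sigma(u)^{n_k}$ converges to the spectral projection $\pi\in\mathcal C$ for the largest eigenvalue of $\sigma(t(u))$. It commutes with $\sigma(Z)$. By (F4), $\pi\sigma(v^-)=\pi=\sigma(v^+)\pi$ for $v^\pm\in U^\pm$. Hence
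\begin{equation}\label{eq:cell}
\pi\sigma(x)\pi=\pi\sigma(z(x)),\qquad x\in\mathcal O.
\end{equation}

The set $z(S\cap\mathcal O)$ is Zariski dense in $Z$, so it lies in no semialgebraic subset of smaller dimension. Suppose that two distinct weights occur in $\im\pi$. They then differ at $t(s)$ for some $s\in S\cap\mathcal O$. The normalised powers of $\pi\sigma(s)\pi$ accumulate at the projection $\pi'\in\mathcal C$ onto those weight spaces of $\im\pi$ whose weight is largest at $t(s)$. Both $\pi'$ and $\pi''=\pi-\pi'$ are non-zero. By (\ref{eq:cell}), $\pi'\sigma(x)\pi''=0$ on $\mathcal O$, and so $\pi'\mathcal A\pi''=0$. Thus $\pi'$ annihilates the ideal $\mathcal A\pi''\mathcal A$, contrary to (\ref{eq:ideal}).

So $T$ acts on $\im\pi$ by a single weight $\chi$. By (\ref{eq:limit}) and (\ref{eq:cell}), there is a barrier $Q'$ and a continuous function $Q_0$ on $M$ such that
\[
Q'(x)=\chi(t(x))\,Q_0(m(x)),\qquad x\in\mathcal O.
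\]

\emph{Step 3: both sets reach the same part of $M$.} For $v^\pm\in U^\pm$, (F4) gives $v^+u^{2n}v^-=u^nh_nu^n$ with $h_n\to1$. It follows that, for $x,y\in\mathcal O$ and large $k$,
\begin{equation}\label{eq:product}
xu^{2n_k}y\in\mathcal O\qquad\text{and}\qquad m(xu^{2n_k}y)\to m(x)m(y).
\end{equation}
So the closure $M_S$ of $m(S\cap\mathcal O)$ is a compact semigroup, and hence a group. By (F2), $M_S\times T$ is semialgebraic. It contains $z(S\cap\mathcal O)$, so it has full dimension in $Z$, and $M_S\supseteq M^0$.

Replacing $g$ by some $gs$, assume that $g\in\mathcal O$. By (F3), $m(g)^2\in M^0\subseteq M_S$. Applying (\ref{eq:product}) three times shows that the closure of $m(SgSgS\cap\mathcal O)$ contains $M_S\,m(g)^2M_S=M_S$.

Since $S\cap\mathcal O$ is Zariski dense, $Q_0$ is non-zero at some point of $M_S$. Let $O\subseteq M$ be a path-connected open neighbourhood of this point on which $Q_0$ has no zero. The set $U^-OTU^+$ is path-connected, meets both $S$ and $SgSgS$, and contains no zero of $Q'$. This is a contradiction.
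\end{proof}

\subsection{The identities are necessary}

Let $\rho$ recognise $L$, and regard it as real. Let $x\in\mathcal E$, and write $x=\eta(u_1\cdots u_n)$ with each $\eta(u_i)$ idempotent. Choose a word $v$ with $x\eta(v)x=x$. Then $e=x\eta(v)$ is idempotent and $ex=x$. Put $S=\eta^{-1}(e)$ and $g=u_1\cdots u_n$.

The semigroup $S$ contains $s_0=gv$, and also the word $s_i$ obtained from $s_0$ by repeating $u_i$. In the free group on $\Sigma$,
\[
s_is_0^{-1}=(u_1\cdots u_i)(u_1\cdots u_{i-1})^{-1}.
\]
So $g$ lies in the group generated by $S$, and $\rho(g)$ lies in the Zariski closure of $\rho(S)$.

Two distinct elements of $M_L$ are distinguished by some context. Hence the images under $\rho$ of their classes are separated by a semialgebraic set. Under the margin assumption, these images also have disjoint closures.

The words of $SgSgS$ have value $exexe=x^2e$. Proposition~\ref{prop:two} therefore gives $x^2e=e$, and multiplying on the right by $x$ gives $x^3=x$. This proves (i).

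Under the margin assumption, the closure $\mathcal K$ of $\rho(S)$ is a compact semigroup. By (F2), it has an idempotent $\pi$ for which $\pi\mathcal K\pi$ is a compact group, and hence an algebraic set. The condition $\pi y\pi\in\pi\mathcal K\pi$ is thus Zariski closed in $y$. It holds on $\rho(S)$, and so at $\rho(g)$. Therefore $\pi\rho(g)\pi$ lies in the closures of both $\rho(S)$ and $\rho(SgS)$. This gives $xe=exe=e$, and so $x^2=x$.

\subsection{Recognition with a margin}

A \emph{ranker} is a finite list of instructions of the form ``move right to the next $b$'' or ``move left to the previous $b$''. It starts just outside the word, at the end from which its first move enters. It \emph{succeeds} if every move is possible. We use the following known result.

\begin{enumerate}[leftmargin=2.6em]
\item[(F5)] Suppose that, in the submonoid of $M_L$ generated by the idempotents, every regular element is idempotent. Then there is a morphism $\beta$ from $\Sigma^*$ to a finite group $\Gamma$ with the following property. Let $\tilde w\in(\Gamma\times\Sigma)^*$ pair each letter of $w$ with the image under $\beta$ of the prefix before it. Then $L$ is a Boolean combination of fibres of $\beta$ and of languages of the form $\{w:\text{a given ranker succeeds on }\tilde w\}$.
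\end{enumerate}
This is the equality $\mathbf{EDA}=\mathbf{DA}*\mathbf G$ \citep{ae}, combined with the wreath product principle \citep{straubing} and the description of $\mathbf{DA}$ by rankers \citep{stv}. Its hypothesis holds if $x^2=x$ on $\mathcal E$.

The indicator of a fibre of $\beta$ is a coefficient of a permutation representation. Now fix a ranker with $k$ instructions and a small $\epsilon>0$. Allow its $i$-th move to skip any number $n_i\ge0$ of occurrences of its target letter. Let $f(w)$ be the sum of $\epsilon^{n_1+\dots+n_k}$ over all such runs on $\tilde w$. The numbers $n_i$ determine the run, and the run with no skips exists exactly when the ranker succeeds. So $f$ is uniformly within $(1-\epsilon)^{-k}-1$ of the indicator of success.

Group the runs by the relative order of the positions that they visit, allowing ties. Each group contributes a constant multiple of a sum
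\[
\sum_{\tilde w=v_0c_1v_1\cdots c_lv_l}\chi_0(v_0)\cdots\chi_l(v_l),
\]
where the letters $c_j$ are fixed and each $\chi_j$ is a morphism into the powers of $\epsilon$. This sum is the corner entry of a bidiagonal representation $\sigma$ of $(\Gamma\times\Sigma)^*$ with diagonal $\chi_0,\dots,\chi_l$, whose matrices are invertible. Let $\rho(a)$ have the block $\sigma(h,a)$ in position $(h,h\beta(a))$ for each $h\in\Gamma$, and zeros elsewhere. Then $\rho(a)$ is invertible and the sum is a coefficient of $\rho$.

Coefficients of representations form an algebra. Write the Boolean combination in (F5) as a polynomial and take $\epsilon$ small. This gives a bounded real coefficient $F(w)=x_0\rho(w)y$ with $F\ge1$ on $L$ and $F\le-1$ elsewhere. Pass to a minimal linear realisation of $F$. It is a subquotient of $\rho$, so its transitions are invertible. Its entries are linear combinations of the functions $w\mapsto F(uwv)$, so it is bounded. It therefore recognises $L$ with a margin and a linear readout. This completes (ii).

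For (iii), if $x^3=x$ and $x^2\neq x$, then $\{x,x^2\}$ is a subgroup of order two. So (iii) follows from (i) and (ii). \qed

\section{Depth and benchmark tasks}\label{app:tasks}

\begin{proof}[Proof of Corollary~\ref{cor:depth}]
Let $F$ be the free group on $a,b$. Its commutator subgroup $F'$ is free and non-abelian, so the $(N+1)$-th term of the lower central series of $F'$ contains a reduced word $r\neq1$. Let $\Sigma=\{a,b,\bar a,\bar b\}$, and evaluate words in $F$ by sending $\bar a,\bar b$ to $a^{-1},b^{-1}$. Let $C\subseteq F$ be the set of prefixes of $r$, with an edge $p\xrightarrow{c}q$ whenever $c\in\Sigma$ and $pc=q$ in $F$. Let $L$ be the set of labels of loops at $1$.

This graph is strongly connected and deterministic in both directions. So the reverse graph of $L$ consists of $C$ and the empty set. The Magnus embedding of $F$, truncated at a large enough degree, is a unipotent triangular representation that separates the finitely many points of $C$. It is a solution with all rates zero. By Theorem~\ref{thm:ews}, a fading layer with the time clock recognises $L$.

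Let $\rho$ be the representation of any layer of depth at most $N$, extended to the free group on $\Sigma$, which contains $F$. The maps $D_c$ in (\ref{eq:chen}) commute, so $\rho(F')$ consists of right multiplications by tensors with scalar part one. These form a nilpotent group of class at most $N$, and hence $\rho(r)=1$.

For $q\in C$, let $u_q$ and $v_q$ label directed paths from $1$ to $q$ and back, with $u_1$ empty. For each edge $p\xrightarrow{c}q$, the element $u_pcu_q^{-1}=(u_pcv_q)(u_qv_q)^{-1}$ lies in the group generated by $L$. Hence so does the label of any closed walk at $1$, where an edge crossed backwards contributes the inverse of its label. Put $g=v_r$. Then $rg$ is such a label, so $\rho(g)=\rho(rg)$ lies in the group generated by $\rho(L)$. The words of $LgLgL$ evaluate to $r^{-2}\neq1$, so they are not in $L$. By Proposition~\ref{prop:two}, the layer does not recognise $L$.
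\end{proof}

We now check Table~\ref{tab:tasks}.

\paragraph{The first row.} The flip-flop language consists of the words over $\{a,b,c\}$ whose last letter other than $c$ is $a$. Its components are single states. For the Dyck language of bounded height on one pair of brackets, the only larger component is the path of heights $h$, which is realised by $x_h=(1,h)$. Example~\ref{ex:cubic} treats $(ab+baa)^*$. In the first syntactic monoid every element is idempotent. The other two consist of partial injections, whose idempotents commute. So Theorem~\ref{thm:cde}(ii) applies to all three.

\paragraph{Groups.} For the word problem of a finite group, $\mathcal E=\{1\}$, and the reverse graph is the Cayley graph. If it is realisable, the group acts faithfully and triangularisably on the span of the $x_q$. A finite group acts completely reducibly, so it is then abelian. With the time clock, each $\rho(a)\rho(b)^{-1}$ is unipotent and of finite order on this span, so all letters act identically. This excludes parity and cycle navigation. Both are sums modulo some $n$. They are realised by a scalar clock that gives each token a positive integer in its residue class, with the rate $2\pi i/n$.

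\paragraph{Even pairs and factors $ab$.} By (\ref{eq:solution}), a component is not realisable if it contains distinct states $q,q'$ together with $c\cdot q=c\cdot q'$ for some letter $c$. Even pairs asks whether the first and last letters agree, and we take $q=La^{-1}$, $q'=L(ba)^{-1}$ and $c=a$. Every element of its syntactic monoid is idempotent, so a linear CDE recognises it with a margin. For the parity of the number of factors $ab$, we take $q=La^{-1}$, $q'=Lb^{-1}$ and $c=b$. Its other entries follow from Example~\ref{ex:sign} and Theorem~\ref{thm:cde}(ii). Larger moduli and the factor $aa$ were treated after Proposition~\ref{prop:two}.

\paragraph{Modular arithmetic.} The task is to evaluate an expression modulo five, with multiplication taking precedence. Let $a$ stand for the two tokens ``$+\,1$'' and $b$ for ``$\times\,0$''. Put $S=\{b,ab\}^+$ and $g=aab$. The expression $0w$ has value $0$ for $w\in S$ and value $2$ for $w\in SgSgS$. By Proposition~\ref{prop:two}, no linear CDE distinguishes these well-formed expressions.

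\end{document}
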